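# Recovering Most Entries of Every Low-Slice-Rank Tensor from Partly Corrupted Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent nuclear norm models a tensor as a sum of components, each of low rank in a different mode. The smallest possible sum of these ranks is the slice rank. We show that tensors of low slice rank can be completed on most entries with no assumption on their incoherence, conditioning or magnitude. Fix an order $D\ge3$ and let $L=C_D\,r^{4D+6}\delta^{-6D-8}$. Given about $Ln^{D-1}\log n$ uniformly random entries of an $n\times\dots\times n$ tensor of slice rank at most $r$, a reweighted least-squares algorithm recovers all but a $\delta$ fraction of the entries to any requested accuracy. The number of samples does not depend on the accuracy, and for fixed $r$ and small fixed $\delta$ it is optimal up to the factor $\log n$. With high probability, one sample set works for all tensors at once, even if a $1/L$ fraction of the observations is corrupted arbitrarily. Additional noise is amplified on the recovered entries by a factor depending only on $D$. In exact arithmetic with eigendecompositions, the running time is polynomial in $n^D$ and linear in the number of digits requested.

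**Index Terms:** Tensor Completion, Slice Rank, Latent Nuclear Norm, Reweighted Least Squares, Robust Recovery

## 1 Introduction

Multi-relational networks, recommender systems and neural recordings produce data with three or more indices. Different effects in such data are often simple along different modes. An order-three example is
$$X_{ijk}=u_iB_{jk}+v_jC_{ik}+z_kF_{ij}.\tag{1}$$
Each term has rank one in one unfolding. For generic factors, however, every unfolding and every slice of the sum has full rank.

The latent nuclear norm [2] and its scaled version [3] were designed for such mixtures. Yao and Kwok [1] made the resulting completion problem practical by extending an accelerated Soft-Impute algorithm to it. Their analysis concerns convergence to the minimizer of a convex objective. It leaves open whether the missing entries of a tensor such as (1) can be recovered efficiently, and from how many observations.

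No method can recover every entry of every such tensor, because a tensor with one nonzero entry has slice rank one. The usual remedy is to assume incoherence. For mixtures this is awkward. Their components are not identifiable [6], and incoherent components can cancel to leave a coherent sum. We instead allow every tensor and ask for all but a $\delta$ fraction of its entries.

In this paper, we show that this is possible in polynomial time for cubical tensors of any fixed order $D\ge3$. About $(r/\delta)^{O(D)}n^{D-1}\log n$ uniformly random entries suffice for slice rank $r$. The guarantee (Theorem 4.1) has three features.

- **Only the slice rank is assumed.** The tensor may even be chosen after the sample positions are known.
- **The sample size is independent of the accuracy.** In particular, an integer tensor is recovered exactly on most entries, however many digits those entries have.
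- **It is robust.** A fraction $(\delta/r)^{O(D)}$ of the observations may be arbitrary, and the rest may carry noise.

To our knowledge, no polynomial-time method was known to recover most entries of an arbitrary tensor (1) to arbitrary accuracy from $o(n^3)$ random entries, even without noise.

The algorithm adjusts weights on directions, slices, fibers and single observations so as to decrease a log-determinant objective. The main step of the analysis shows that it cannot stall above the noise level. The result is theoretical. The exponents of $r$ and $1/\delta$ are large, as is the degree of the running time, and we report no experiments. All proofs are in Appendix A.

**Notation.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and $N=n^D$. For a position $\omega$ and $S\subseteq[D]$, $\omega_S$ is the restriction of $\omega$ to $S$, and $\omega_{-d}$ omits coordinate $d$. A mode-$d$ *fiber* $f$ is a set of positions obtained by varying coordinate $d$ alone, and $Y_f$ is the restriction of a tensor $Y$ to it.

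For subspaces $V_1,\dots,V_D$, let $\mathcal T(V_1,\dots,V_D)$ consist of the sums $\sum_dY_d$ in which every mode-$d$ fiber of $Y_d$ lies in $V_d$. We use the identity $\ker(\bigotimes_dM_d)=\mathcal T(\ker M_1,\dots,\ker M_D)$.

The *leverage* of index $i$ in a subspace $V$ is the $i$th diagonal entry of the orthogonal projector onto $V$. It bounds $v_i^2/\|v\|^2$ for $v\in V$, and the leverages sum to $\dim V$. The letter $C$ denotes constants that depend only on $D$.

## 2 Related Work

### 2.1 Slice Rank and the Latent Nuclear Norm

**Definition 2.1** ([4]). A tensor has *slice rank* at most $r$ if it lies in $\mathcal T(U_1,\dots,U_D)$ for some subspaces with $\sum_d\dim U_d\le r$.

The latent nuclear norm replaces the ranks of the components by their nuclear norms. The model is also fitted directly in neuroscience [5]. At order three it is very general. Any proper Zariski-closed family of tensors that is preserved by linear maps in each mode has slice rank bounded independently of $n$ [13].

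Tomioka and Suzuki [6] bound the denoising error of the latent norm. Their bound assumes a spectral-norm constraint on the components and need not vanish with the noise. They leave completion for future work. The excess-risk bounds of [3], [7] decay as the inverse square root of the sample size. Li et al. [8] separate the components of a fully observed tensor under an incoherence condition.

Guarantees for low CP or Tucker rank need only about $n^{D/2}$ entries [10], [11], [12]. They concern much smaller models and do not cover (1).

### 2.2 Completion without Incoherence

Exact matrix completion normally assumes incoherence, from [14] to recent work such as [15]. Srebro, Alon and Jaakkola [16] count sign patterns to show that a low-rank fit to random entries generalizes without it. We use the same counting method, which does not itself provide an algorithm.

The closest algorithmic result is due to Kelner et al. [9]. They complete an arbitrary low-rank matrix on 99% of its rows and columns from an almost optimal number of entries, and we adopt their goal of partial completion. They draw fresh samples and discard rows as the estimate is refined, so their sample bound is tied to the target accuracy.

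For even $D$, the square unfolding [17] of a tensor of slice rank $r$ has rank at most $rn^{D/2-1}$. Hence [9] gives a partial completion of it, with a better dependence on $r$ than ours. For even $D$, what is new here is the independence of accuracy, the uniformity over all tensors, and the tolerance of a constant fraction of gross errors. For odd $D$, including $D=3$, every unfolding can have full rank and this reduction is unavailable.

### 2.3 Reweighting and Scaling

Our objective is in the tradition of log-determinant and log-sum penalties [18], [19], [20], and of methods that learn one noise variance per observation [21]. Its determinant term is modeled on tensor scaling [22], whose relation to slice rank is studied in [23].

Lemma 4.6 is a one-sided form of the Forster–Barthe rescaling [24], [25]. Such rescalings were used in [26] to remove bit complexity from the sample size in halfspace learning. Lemma 4.5 uses the projector-squaring argument for spectral gaps from [27], [28].

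## 3 Balanced Reweighting

Each position of $[n]^D$ belongs to $\Omega$ independently with probability $p$. We observe values $O(\omega)$ for $\omega\in\Omega$.

Given $r\ge1$ and $\delta\in(0,1)$, take a sufficiently large constant $\Lambda=\Lambda(D)$ and set
$$k=\Lambda r,\quad \delta_0=\frac\delta\Lambda,\quad \mu_0=\frac{4k}{\delta_0},\quad \mu=\frac{\Lambda\mu_0^2}{\delta_0},\quad \theta=\frac1{\Lambda\mu},$$
$$\eta=\theta^{D+1},\quad \xi=\frac\eta\Lambda,\quad q=\Big\lceil\frac{3\mu_0^2}\xi\Big\rceil,\quad L=\frac{\Lambda q}\eta .$$
Then $L=O_D(r^{4D+6}\delta^{-6D-8})$. We assume throughout that
$$\frac{L\log n}{n}\le p\le1.\tag{2}$$
In particular $pn\ge\mu_0^2/\xi\ge k$, and each of $\theta n$, $\delta_0n$ and $\xi pn$ is at least one. Constants written $C$ never depend on $\Lambda$.

### 3.1 A Lifted Least-Squares Problem

Extend each mode to $J=[2n]$. Indices $i\le n$ are *real* and the others are *auxiliary*. We call $[n]^D$ the *core* of $J^D$ and its complement the *border*. For $\emptyset\ne S\subseteq[D]$ and $x\in[n]^S$, the *cylinder* over $x$ is $\{\omega\in J^D:\omega_S=x\}$. Slices, fibers and single core positions arise for $|S|=1$, $D-1$ and $D$.

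The state of the algorithm has three parts:

- vectors $a_d\in\{1,2,4,\dots\}^n$, for $d\in[D]$;
- positive semidefinite $n\times n$ matrices $\Theta_d$;
- an integer level $\ell_S(x)\ge0$ for every cylinder.

Put $A_d=\operatorname{Diag}(a_d)$, $a(\omega)=\prod_da_d(\omega_d)$, and
$$\Gamma_d=A_d^{-1/2}\Theta_dA_d^{-1/2},\qquad M_d=A_d^{1/2}\,[\,I\;\;\Gamma_d^{1/2}\,],\qquad M=\textstyle\bigotimes_dM_d .$$

Let $\log_2w(\omega)$ be the sum of the levels of all cylinders with $S\ne[D]$ that contain $\omega$. On a fiber $f$ of $J^D$, the weight $w$ has a common value $w_f$ at all auxiliary indices, and $w\ge w_f$ on the whole fiber. Define $\bar w=p\,2^{\ell_{[D]}}w$ on the core and $\bar w=w$ on the border.

The *energy* of the state is
$$E=\min\Big\{\sum_{\omega\in J^D}\frac{T(\omega)^2}{\bar w(\omega)}\;:\;MT=O\text{ on }\Omega\Big\}.\tag{3}$$
From now on $T$ is the minimizer. The current estimate is $\hat X=M(T1_{\rm border})$. The border of $T$ holds the coefficients of this estimate, and the core holds the scaled residuals.

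Problem (3) is a linear system. The weight $\bar w$ does not depend on the values of auxiliary coordinates. Grouping positions by their set $S$ of auxiliary coordinates, and writing $\bar w_S$ for the weight on that block, gives
$$M\operatorname{Diag}(\bar w)M^\top=\sum_{S\subseteq[D]}\Big(\bigotimes_{d\in S}\Theta_d\Big)\otimes\operatorname{Diag}\Big(\bar w_S(\omega_{S^c})\prod_{d\notin S}a_d(\omega_d)\Big).\tag{4}$$
Let $K\succ0$ be the principal submatrix of (4) indexed by $\Omega$. Extending $K^{-1}O$ by zero, we have
$$E=O^\top K^{-1}O,\qquad T=\bar w\,\alpha,\qquad\text{where }\alpha=M^\top K^{-1}O.\tag{5}$$
Thus $\alpha$ vanishes at unobserved core positions, and its mode-$d$ fibers are orthogonal to $\ker M_d$.

The algorithm inspects three quantities:
$$e(\mathcal A)=\sum_{\omega\in\mathcal A}\bar w(\omega)\alpha(\omega)^2,\qquad \Sigma_d=\sum_{\text{mode-}d\ f}w_f\,\alpha_f\alpha_f^\top,\qquad \lambda_{d,i}=[\Gamma_d(I+\Gamma_d)^{-1}]_{ii}.$$
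Here $e(\mathcal A)$ is the energy carried by a set $\mathcal A$, so $e(J^D)=E$. The projector onto $\ker M_d$ is $I-M_d^\top(M_dM_d^\top)^{-1}M_d$, so $\lambda_{d,i}$ is the leverage of the real index $i$ in $\ker M_d$.

### 3.2 The Objective

Larger weights lower the energy, and we charge for them logarithmically. Let $h_s=\theta n$ for $1\le s<D$ and $h_D=\xi pn$. Define prices $\pi_0=1$ and $\pi_s=\pi_{s-1}/h_s$. The objective is $\Phi=\log E+\Psi$, where
$$\Psi=\sum_d\Big[\frac{\log\det(I+\Gamma_d)}k+\frac{\sum_i\log a_d(i)}{\delta_0n}\Big]+\log2\sum_{S,x}\pi_{|S|}\,\ell_S(x)\;\ge0.$$

No row or fiber is discarded permanently. One that is hard to fit at the current accuracy receives a weight, which can be withdrawn later. As a result, the set of poorly fitted entries does not grow with the number of digits.

### 3.3 The Proposed Algorithm

A *line* of $[n]^S$ in direction $d\in S$ is a set of points obtained by varying coordinate $d$ alone.

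> **Algorithm 1: Balanced reweighting.**
>
> **Input:** $\Omega$, $O$, $p$, $r$, $\delta$, and an accuracy $\varepsilon>0$.
>
> Start with $a_d=1$, $\Theta_d=0$ and all levels zero. Repeatedly solve (3) and execute the first applicable rule, for any one admissible choice.
>
> **B1.** If $\lambda_{d,i}>\mu_0/n$, double $a_d(i)$.
>
> **B2.** If more than $2\delta_0n$ entries of $a_d$ exceed one, halve those entries and halve $\Theta_d$.
>
> **B3.** If a line of $[n]^S$ in direction $d$ has more than $2h_{|S|}$ points of positive level, lower each of these levels by one. If $|S|\ge2$, also raise $\ell_{S\setminus\{d\}}$ by one at the point defining the line.
>
> **Stop** if $E\le\varepsilon^2N$.
>
> **F1.** If $e(\{\omega:\omega_d=i\})\ge4E/(\delta_0n)$ for a real index $i$, double $a_d(i)$.
>
> **F2.** If the cylinder over $x\in[n]^S$ carries energy at least $4\pi_{|S|}E$, raise $\ell_S(x)$ by one.
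>
> **F3.** If $\Sigma_d$ has a unit eigenvector $v$ with eigenvalue at least $4E/k$, add $p\,(M_dv)(M_dv)^\top$ to $\Theta_d$.
>
> **Stop** if no rule applies.
>
> **Output:** $\hat X$.

A state is *balanced* if none of B1–B3 applies. It is *stationary* if none of the six rules applies.

### 3.4 Convergence and Time Complexity

**Proposition 3.1.** Assume (2). For all $\Omega$ and $O$, each of the six rules lowers $\Phi$ by at least $1/(2N)$. Algorithm 1 stops after $O\big(N^2\log(2+n\|O\|_\infty/\varepsilon)\big)$ iterations. Its final state is balanced, and it is either stationary or satisfies $E\le\varepsilon^2N$.

Here $\|O\|_\infty$ is the largest observed magnitude. One iteration uses $\operatorname{poly}(N)$ arithmetic operations and $O(D)$ symmetric eigendecompositions of size at most $2n$. We count all of these as exact.

## 4 Recovery Guarantee

### 4.1 Main Result

**Theorem 4.1.** Fix $D\ge3$ and assume (2). With probability at least $1-1/n$ over $\Omega$, the following holds simultaneously for all data $O$, all $\varepsilon>0$, all tensors $X$ of slice rank at most $r$, and all sets $\Omega_c\subseteq\Omega$ with $|\Omega_c|\le pN/L$. Let
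$$\sigma^2=\frac1{pN}\sum_{\omega\in\Omega\setminus\Omega_c}\big(O(\omega)-X(\omega)\big)^2 .$$
Then there is a set $\mathcal G\subseteq[n]^D$ with $|\mathcal G|\ge(1-\delta)N$ on which the output of Algorithm 1 satisfies
$$\frac1N\sum_{\omega\in\mathcal G}\big(\hat X(\omega)-X(\omega)\big)^2\le C\,(\sigma^2+\varepsilon^2).$$

The algorithm is given neither $\sigma$ nor the corrupted set $\Omega_c$. It does not identify $\mathcal G$, which may depend on $\varepsilon$. Its output need not have slice rank $r$.

**Corollary 4.2.** On the same event, suppose that $X$ has integer entries and slice rank at most $r$, and that $O$ differs from $X$ in at most $pN/L$ positions. Run Algorithm 1 with $\varepsilon^2=\delta/(4C)$, where $C$ is the constant of Theorem 4.1. Rounding $\hat X$ recovers at least $(1-2\delta)N$ entries of $X$ exactly.

The power of $n$ cannot be improved. Suppose that $r$ divides $n$, and split the first mode into $r$ equal blocks. Give each pair consisting of a block and a value of $\omega_{-1}$ an independent random sign. The resulting tensor has slice rank at most $r$. If fewer than $rn^{D-1}/2$ positions are observed, at least half of its entries are independent of the data.

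### 4.2 From Observed Entries to All Entries

Randomness enters only through the next lemma.

**Lemma 4.3.** Assume (2) and $D\ge3$. With probability at least $1-1/n$, the following hold.

**(S1)** Every fiber of $[n]^D$ has at most $2pn$ observed positions.

**(S2)** For every $d$ and $i\ne i'$, both $i$ and $i'$ are observed in at most $2p^2n^{D-1}$ mode-$d$ fibers.

**(S3)** Let $H\in\mathcal T(V_1,\dots,V_D)$ with every $\dim V_d\le q$, and let $g_1,\dots,g_D$ be real functions on $[n]^{D-1}$. If $\mathcal A=\{\omega\in[n]^D:H(\omega)^2>\prod_dg_d(\omega_{-d})\}$ has at least $\eta N$ elements, then $|\mathcal A\cap\Omega|\ge p|\mathcal A|/2$.

Fix $X$, $\Omega_c$ and $\sigma$ as in Theorem 4.1. For a given state, define a tensor $Z$ on $J^D$ by
$$Z=(X-\hat X)/\sqrt a\ \text{ on the core},\qquad Z=T\ \text{ on the border}.$$
Then
$$MZ=X,\qquad T-Z=(O-X)/\sqrt a\ \text{ on }\Omega.\tag{6}$$

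**Lemma 4.4.** Assume (S1)–(S3). For every balanced state there is a set $\mathcal B\subseteq[n]^D$ with $|\mathcal B|<\eta N$ and
$$\sum_{\omega\in[n]^D\setminus\mathcal B}\frac{Z(\omega)^2}{w(\omega)}\le C(E+\sigma^2N).$$

### 4.3 Splitting a Mixture under Weights

The components of a mixture can be much larger than their sum. Without weights, commuting orthogonal projections remove this cancellation. The next lemma does the same for weights of arbitrary range, provided that they are constant on most of each fiber.

**Lemma 4.5.** Let $\rho$ be a positive function on $J^D$, and let $\rho_f$ be its maximum on a fiber $f$. Suppose that, for each $d$ and each mode-$d$ fiber $f$, the indices at which $\rho<\rho_f$ have total leverage at most $1/(8D)$ in $V_d$. Then every $Y\in\mathcal T(V_1,\dots,V_D)$ can be written as $\sum_dY_d$, where the mode-$d$ fibers of $Y_d$ lie in $V_d$ and
$$\sum_d\sum_{\text{mode-}d\ f}\rho_f\|(Y_d)_f\|^2\le3\sum_\omega\rho(\omega)Y(\omega)^2 .$$

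The unknown subspaces may be coherent. In the analysis we correct this by shrinking some coordinates. We write $tV$ for the image of $V$ under entrywise multiplication by $t$.

**Lemma 4.6.** Let $V\subseteq\mathbb R^J$ be a subspace whose vectors supported on $[n]$ form a space of dimension at most $r$. For every $\lambda>0$ there is $t\in[0,1]^J$, equal to one at auxiliary indices and with at most $r/\lambda$ zeros, such that each real index $i$ has leverage at most $\lambda$ in $tV$. Equality holds whenever $0<t_i<1$.

### 4.4 No Stalling above the Noise Level

**Proposition 4.7.** Assume (S1)–(S3). Every stationary state satisfies $E\le64\sigma^2N$.

The idea is clearest without noise, when $E=\langle\alpha,Z\rangle$. Apart from exceptional slices and cylinders, Lemmas 4.4–4.6 split $Z$ into $D$ components of norm $O(\sqrt E)$. The fibers of each component lie in $\ker M_d$ plus at most $r$ further directions.

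The tensor $\alpha$ is orthogonal to the kernel. Since F3 does not apply, it is small in any $r$ directions. Since F1 and F2 do not apply, it is small on the exceptional sets. Hence $\langle\alpha,Z\rangle$ is a small fraction of $E$, which forces $E=0$.

## 5 Conclusion

For cubical tensors of fixed order under uniform sampling, low slice rank alone makes most entries recoverable in polynomial time. For fixed $r$ and $\delta$, a single set of $O(n^{D-1}\log n)$ positions serves every tensor and every accuracy, and a constant fraction of the observations may be wrong.

Three questions remain open. The sample bound might be linear in $r$. The iterations might be brought close to the cost of Soft-Impute [1]. For $D\ge4$, it would also be useful to allow components that are of low rank in arbitrary unfoldings.

## Appendix A: Proofs

### A.1 Proposition 3.1

If $O=0$, the algorithm stops at once. Otherwise $E>0$ in every state. Equations (4) and (5) give three facts.

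- Increasing $a_d$, $\Theta_d$ or $\bar w$ does not increase $E$.
- If a rule replaces $K$ by a matrix $\succeq K/2$, then $E$ at most doubles.
- The value of (3) is unchanged if $M_d$ is replaced by $[A_d^{1/2}\;R]$ with $RR^\top=\Theta_d$, all columns of $R$ counting as auxiliary.

We also use $\det(I+\Gamma_d)=\det(I+\Theta_d^{1/2}A_d^{-1}\Theta_d^{1/2})$.

**B1.** By the rank-one determinant formula, the determinant is multiplied by $1-\lambda_{d,i}/2$. So $\Psi$ changes by at most
$$-\frac{\mu_0}{2kn}+\frac{\log2}{\delta_0n}\le-\frac1{\delta_0n},$$
and $E$ does not increase.

**B2.** The matrix $A_d^{-1}$ at most doubles while $\Theta_d$ is halved, so the determinant does not increase. Thus $\Psi$ falls by at least $2\log2$. Every term of (4) is at worst halved, so $\log E$ rises by at most $\log2$.

**B3.** If $s=|S|\ge2$, each lowered cylinder lies in the raised one. So $\bar w$ does not decrease, and $\Psi$ falls by at least $(2h_s\pi_s-\pi_{s-1})\log2=\pi_{s-1}\log2$. If $s=1$, then $\Psi$ falls by at least $2\log2$ and $E$ at most doubles.

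**F1.** Keep $R$ fixed and divide the slice $\{\omega_d=i\}$ of $T$ by $\sqrt2$. The result is feasible for the new state, so $\log E$ falls by at least $2/(\delta_0n)$. The penalty $\Psi$ rises by at most $1/(\delta_0n)$.

**F2.** The old $T$ remains feasible and its energy on the cylinder is halved. So $\log E$ falls by at least $2\pi_{|S|}$, while $\Psi$ rises by at most $\pi_{|S|}$.

**F3.** Represent the new state by appending the auxiliary column $\sqrt p\,M_dv$ to $M_d$. Replace each mode-$d$ fiber $T_f$ by $(T_f-c_fv,\;c_f/\sqrt p)$, which preserves feasibility. Since $\bar w\ge pw_f$ on $f$, the new energy is at most
$$E-2\sum_fc_f\langle\alpha_f,v\rangle+\frac2p\sum_f\frac{c_f^2}{w_f}.$$
With $c_f=pw_f\langle\alpha_f,v\rangle/2$, this equals $E-\frac p2v^\top\Sigma_dv\le E(1-2p/k)$. The determinant is multiplied by
$$1+p\,v^\top M_d^\top(M_dM_d^\top)^{-1}M_dv\le1+p.$$
Hence $\Psi$ rises by at most $p/k$, and $\Phi$ falls by at least $p/k$.

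By (2), $1/N\le\pi_s\le1$ and $p/k\ge1/n$. So every rule lowers $\Phi$ by at least $1/(2N)$.

Initially $\Phi\le\log(nN\|O\|_\infty^2)$, and an F-rule is executed only when $\Phi>\log(\varepsilon^2N)$. There are therefore $O(N\log(2+n\|O\|_\infty/\varepsilon))$ F-steps. Each raises $\Psi$ by at most one, whereas each B-step lowers $\Psi$ by at least $1/(2N)$. As $\Psi$ starts at zero and stays nonnegative, there are at most $2N$ times as many B-steps as F-steps. The description of the final state follows from the order of the rules. ∎

### A.2 Lemma 4.3

The counts in (S1) and (S2) are binomial, with means $pn$ and $p^2n^{D-1}\ge(pn)^2$. A binomial variable of mean $b$ exceeds $2b$ with probability at most $e^{-b/3}$. By (2) and a union bound, (S1) and (S2) hold with probability at least $1-1/(2n)$.

For (S3), write
$$H(\omega)=\sum_d\sum_{j\le q}u_{d,j}(\omega_d)B_{d,j}(\omega_{-d}).$$
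The $N$ expressions $H(\omega)^2-\prod_dg_d(\omega_{-d})$ are polynomials of degree at most $\max(4,D)$ in $v\le3Dqn^{D-1}$ variables.

Warren's theorem [29], in the form given in [30], states that $N\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta N/v)^v$ sign patterns in $\{-,0,+\}^N$. If $v>N$, we use the trivial bound of $2^N$ sets. In both cases there are at most $\exp(Cqn^{D-1}\log n)$ possible sets $\mathcal A$.

A fixed set of size at least $\eta N$ violates (S3) with probability at most
$$e^{-p\eta N/8}\le\exp(-\Lambda qn^{D-1}\log n/8).$$
A union bound completes the proof for large $\Lambda$. ∎

### A.3 Lemma 4.4

We approximate $Z$ by a tensor of low slice rank and apply (S3) to its level sets.

**Truncating the spectrum.** Let $\gamma=\xi/\mu_0\le1$. Write $\Gamma_d=\Gamma_d^++\Gamma_d^-$, where $\Gamma_d^+$ is the spectral part with eigenvalues above $\gamma$. Rule B1 does not apply, so $\operatorname{tr}\Gamma_d(I+\Gamma_d)^{-1}\le\mu_0$. Also $\Gamma_d^-\preceq2\Gamma_d(I+\Gamma_d)^{-1}$. Therefore
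$$\operatorname{rank}\Gamma_d^+\le\frac{2\mu_0^2}\xi,\qquad(\Gamma_d^-)_{ii}\le\frac{2\mu_0}n,\qquad\|\Gamma_d^-\|_F^2\le2\mu_0\gamma=2\xi.$$

Let $T_S$ be the block of $T$ whose auxiliary coordinates are exactly those in $S$, and let $E_S$ be the energy it carries. On the core,
$$Z=\frac X{\sqrt a}-\sum_{S\ne\emptyset}\Big(\bigotimes_{d\in S}\Gamma_d^{1/2}\Big)T_S .$$
Define $G_S=\big(\bigotimes_{d\in S}(\Gamma_d^-)^{1/2}\big)T_S$, then $G=\sum_{S\ne\emptyset}G_S$ and $H=Z+G$.

Expand each $\Gamma_d^{1/2}$ as $(\Gamma_d^+)^{1/2}+(\Gamma_d^-)^{1/2}$. Every term of $H$ other than $X/\sqrt a$ then contains a factor $(\Gamma_d^+)^{1/2}$. Since $X/\sqrt a$ has slice rank at most $r$, the tensor $H$ lies in a space $\mathcal T(V_1,\dots,V_D)$ with $\dim V_d\le r+2\mu_0^2/\xi\le q$.

**Bounding the remainder.** For $S\ne\emptyset$, the weight $\bar w_S$ depends only on $\omega_{S^c}$ and is at most $w(\omega)$ on the core. Each $(\Gamma_d^-)^{1/2}$ is a contraction, so $\sum G_S^2/w\le E_S$. Hence
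$$\sum_{[n]^D}G^2/w\le2^DE.\tag{7}$$

For a mode-$d$ fiber $f$ of the core, let $\Gamma_d^-[f]$ be the principal submatrix on its observed indices. By (S1), each index is observed in at most $2pn^{D-1}$ such fibers. Together with (S2), this gives
$$\sum_f\|\Gamma_d^-[f]\|_F^2\le p^2n^{D-1}\Big(4\xi+\frac{8\mu_0^2}{pn}\Big)\le12\,\xi p^2n^{D-1}.$$
So the spectral norm of $\Gamma_d^-[f]$ exceeds $p$ for at most $12\xi n^{D-1}$ fibers in each mode.

Let $\Omega_0$ consist of the observed positions on these fibers, the observed positions with $\ell_{[D]}>0$, and $\Omega_c$. Using (S1), the failure of B3, and $1/L\le\xi\eta$, we get
$$|\Omega_0|\le(24D+3)\,\xi pN\le\eta pN/4.$$

For each $S\ne\emptyset$ choose $d\in S$. We can write $G_S$ as $(\Gamma_d^-)^{1/2}$ applied in mode $d$ to a tensor $Y$ with $\sum Y^2/\bar w_S\le E_S$. On each remaining mode-$d$ fiber, the observed part of $G_S$ has squared norm at most $p\|Y_f\|^2$. Hence
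$$\sum_{\Omega\setminus\Omega_0}G^2/(pw)\le2^DE.$$
On $\Omega\setminus\Omega_0$ we have $\bar w=pw$. By (6) and $a,w\ge1$, the corresponding sum for $Z$ is at most $2E+2\sigma^2N$. Thus
$$\frac1p\sum_{\Omega\setminus\Omega_0}H^2/w\le C(E+\sigma^2N).\tag{8}$$

**Level sets.** On the core, $w$ is a product of functions $g_d(\omega_{-d})$. So (S3) applies to $\mathcal A_s=\{H^2/w>s\}$ for every $s\ge0$.

Let $s_*$ be the smallest $s\ge0$ with $|\mathcal A_s|<\eta N$, and put $\mathcal B=\mathcal A_{s_*}$. For $s<s_*$, the set $\mathcal A_s$ contains at least $p|\mathcal A_s|/4$ positions of $\Omega\setminus\Omega_0$. Consequently
$$\sum_{[n]^D\setminus\mathcal B}H^2/w\le\int_0^{s_*}|\mathcal A_s|\,ds\le\frac4p\sum_{\Omega\setminus\Omega_0}H^2/w .$$
The lemma follows from (7), (8) and $Z=H-G$. ∎

### A.4 Lemma 4.5

Put $\kappa=1/(8D)$, and use the inner product $\langle Y,Y'\rangle_\rho=\sum\rho YY'$. Let $\mathcal V_d$ be the space of tensors whose mode-$d$ fibers lie in $V_d$. We first show that, for $d\ne d'$,
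$$|\langle P,Q\rangle_\rho|\le4\kappa\|P\|_\rho\|Q\|_\rho\tag{9}$$
whenever $P\in\mathcal V_d$, $Q\in\mathcal V_{d'}$, and $Q$ is $\rho$-orthogonal to $\mathcal V_d\cap\mathcal V_{d'}$.

**Two modes.** These spaces split orthogonally over the values of the other $D-2$ coordinates. By Cauchy–Schwarz it suffices to prove (9) for matrices, where $P$ has columns in $V_d$ and $Q$ has rows in $V_{d'}$.

Normalize so that $\max\rho_{ij}=1$, with the maximum attained in column $j_0$. Let $x_i$ and $y_j$ be the row and column maxima. We compare $\rho$ with the product weight $x_iy_j$, whose inner product we denote by $\langle\cdot,\cdot\rangle_\times$.

Let $I_j=\{i:\rho_{ij}<y_j\}$. For $i\notin I_{j_0}$ we have $x_i=1$. So in column $j$, the set $\Delta=\{(i,j):\rho_{ij}\ne x_iy_j\}$ lies within $I_j\cup I_{j_0}$, which has total leverage at most $2\kappa$. The same argument applies to rows.

Define $|P|^2=\sum y_jP_{ij}^2$ and $|Q|^2=\sum x_iQ_{ij}^2$. Both $\|P\|_\rho^2$ and $\|P\|_\times^2$ lie between $(1-\kappa)|P|^2$ and $|P|^2$, and likewise for $Q$. Both $\rho_{ij}$ and $x_iy_j$ lie in $[0,\sqrt{x_iy_j}]$. Hence, for all $P\in\mathcal V_d$ and $Q\in\mathcal V_{d'}$,
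$$|\langle P,Q\rangle_\rho-\langle P,Q\rangle_\times|\le\Big(\sum_\Delta y_jP_{ij}^2\Big)^{1/2}\Big(\sum_\Delta x_iQ_{ij}^2\Big)^{1/2}\le2\kappa|P||Q|.$$

In the product inner product, the projectors onto $\mathcal V_d$ and $\mathcal V_{d'}$ commute. So the projection $P_0$ of $P$ onto $\mathcal V_{d'}$ in that inner product lies in $\mathcal V_d\cap\mathcal V_{d'}$. It satisfies $\langle P-P_0,Q\rangle_\times=0$ and $\|P-P_0\|_\times\le\|P\|_\times$. For $Q$ as in (9),
$$|\langle P,Q\rangle_\rho|=|\langle P-P_0,Q\rangle_\rho|\le2\kappa|P-P_0||Q|\le\frac{2\kappa}{(1-\kappa)^{3/2}}\|P\|_\rho\|Q\|_\rho .$$
This proves (9).

**All modes.** Let $\Pi_d$ be the $\rho$-orthogonal projector onto $\mathcal V_d$. For any tensor $Y$, write $\Pi_dY=Y_0+P$ and $\Pi_{d'}Y=Y_0+Q$, where $Y_0$ is the projection of $Y$ onto the intersection. By (9),
$$2\langle\Pi_dY,\Pi_{d'}Y\rangle_\rho\ge-4\kappa\big(\|\Pi_dY\|_\rho^2+\|\Pi_{d'}Y\|_\rho^2\big).$$
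Summing over pairs shows that $\Pi=\sum_d\Pi_d$ satisfies
$$\Pi^2\succeq\big(1-4\kappa(D-1)\big)\Pi\succeq\Pi/2.$$
So its nonzero eigenvalues are at least $1/2$. Its range is $\mathcal T(V_1,\dots,V_D)$.

For $Y$ in this range, take $Y_d=\Pi_d\Pi^\dagger Y$, where $\Pi^\dagger$ is the pseudoinverse. Then $\sum_dY_d=Y$ and
$$\sum_d\|Y_d\|_\rho^2=\langle Y,\Pi^\dagger Y\rangle_\rho\le2\|Y\|_\rho^2.$$
Finally, $\sum_f\rho_f\|(Y_d)_f\|^2\le\|Y_d\|_\rho^2/(1-\kappa)$ and $2/(1-\kappa)\le3$. ∎

### A.5 Lemma 4.6

For $I\subseteq[n]$, let $g(I)$ be the dimension of the space of vectors in $V$ supported on $I$. Among the sets maximizing $g(I)-\lambda|I|$, choose $I_0$ of largest size. Comparison with the empty set gives $|I_0|\le r/\lambda$.

Set $t=0$ on $I_0$, and let $V'$ be obtained from $V$ by zeroing these coordinates. If $V'=0$, set $t=1$ elsewhere and we are done. Otherwise define $g'$ for $V'$ in the same way as $g$. For every nonempty $I\subseteq[n]\setminus I_0$,
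$$g'(I)=g(I\cup I_0)-g(I_0)<\lambda|I|.\tag{10}$$

Let $v_i$, for $i\in J$, be the rows of a basis matrix of $V'$. Over vectors $x\ge0$ supported on $[n]\setminus I_0$, consider
$$\varphi(x)=\log\det\Big(\sum_ie^{-x_i}v_iv_i^\top\Big)+\lambda\sum_ix_i .$$
Choose a basis among the $v_i$ greedily, in increasing order of $x_i$. It has exactly $g'(I_s)$ members in $I_s=\{i:x_i>s\}$. Keeping only this basis in the Cauchy–Binet expansion gives
$$\varphi(x)\ge-c_1+\int_0^\infty\big(\lambda|I_s|-g'(I_s)\big)\,ds\ge-c_1+c_2\max_ix_i .$$
Here $c_1$ and $c_2>0$ do not depend on $x$, by (10) and because there are finitely many bases and subsets.

So $\varphi$ attains its minimum at some $x$. Put $t_i=e^{-x_i/2}$ outside $I_0$. The derivative $\partial\varphi/\partial x_i$ equals $\lambda$ minus the leverage of $i$ in $tV$. At the minimum it is nonnegative, and it vanishes when $x_i>0$. ∎

### A.6 Proposition 4.7

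Suppose that a stationary state has $E>64\sigma^2N$. Define the seminorm
$$\|Y\|_\Omega^2=\sum_\Omega\frac{Y^2}{pw}+\sum_{\rm border}\frac{Y^2}w .$$
Since $\alpha$ is supported on $\Omega$ and the border, Cauchy–Schwarz gives, for every set $\mathcal A$,
$$|\langle\alpha1_{\mathcal A},Y\rangle|\le\sqrt{e(\mathcal A)}\;\|Y\|_\Omega .\tag{11}$$

**Step 1: exceptional slices.** Choose $U_d$ with $X\in\mathcal T(U_1,\dots,U_D)$ and $\dim U_d\le r$. Put
$$\mathcal N_d=\ker M_d=\{(-\Gamma_d^{1/2}c,\,c):c\in\mathbb R^n\},\qquad V_d=\{v:M_dv\in U_d\}.$$
Let $Q_d$ be the orthogonal projector onto $U_d^\perp$. By (6), $\bigotimes_dQ_dM_d$ annihilates $Z$. Hence $Z\in\mathcal T(V_1,\dots,V_D)$.

The vectors of $V_d$ supported on $[n]$ form the space $A_d^{-1/2}U_d\times\{0\}$, which is a complement of $\mathcal N_d$ in $V_d$. Apply Lemma 4.6 with $\lambda=\mu/n$ to obtain $t_d$. Decompose orthogonally
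$$t_dV_d=t_d\mathcal N_d\oplus F_d,\qquad\dim F_d\le r.$$

Let $\tau$ be the diagonal matrix of the real entries of $t_d$, and let $W=\Gamma_d^{1/2}\tau^2\Gamma_d^{1/2}\preceq\Gamma_d$. The real indices have total leverage
$$\operatorname{tr}W(I+W)^{-1}\le\sum_i\lambda_{d,i}\le\mu_0$$
in $t_d\mathcal N_d$, and hence at most $\mu_0+r$ in $t_dV_d$. Lemma 4.6 therefore gives
$$\#\{i:t_d(i)<1\}\le\frac{(\mu_0+2r)n}\mu\le\frac{2\mu_0n}\mu.\tag{12}$$
Let $t(\omega)=\prod_dt_d(\omega_d)$ and $\mathcal R=\{\omega:t(\omega)<1\}$. As F1 does not apply,
$$e(\mathcal R)\le D\cdot\frac{2\mu_0n}\mu\cdot\frac{4E}{\delta_0n}=\frac{8DE}{\Lambda\mu_0}.\tag{13}$$

**Step 2: exceptional cylinders.** Let $\mathcal B_{[D]}=\mathcal B$ be the set from Lemma 4.4. For smaller $S$, define $\mathcal B_S\subseteq[n]^S$ recursively. A point belongs to $\mathcal B_S$ if, for some $d\notin S$, it has more than $\theta n$ extensions in $\mathcal B_{S\cup\{d\}}$. Counting extensions gives, with $s=|S|$,
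$$|\mathcal B_S|\le(D-s)!\,\eta\,\theta^{s-D}n^s.$$
In particular $|\mathcal B_\emptyset|\le D!\,\theta<1$, so $\mathcal B_\emptyset$ is empty.

Let $\mathcal C$ be the union of the cylinders over the points of all the $\mathcal B_S$. Let $\mathcal E$ be the union of $\Omega_c$ and those of these cylinders with $S\ne[D]$. Rule F2 does not apply, and $|\Omega_c|\le\xi\eta pN$. So
$$e(\mathcal E)\le4E\Big(\sum_{\emptyset\ne S\subsetneq[D]}\pi_{|S|}|\mathcal B_S|+\pi_D|\Omega_c|\Big)\le C\eta\theta^{-D}E=\frac{CE}{\Lambda\mu}.\tag{14}$$

Call a mode-$d$ fiber *exceptional* if it lies in a cylinder over a point of $\mathcal B_S$ with $d\notin S$. Such a fiber is contained in both $\mathcal C$ and $\mathcal E$. By the recursion, any other mode-$d$ fiber meets the cylinders over $\mathcal B_S$ in at most $\theta n$ points for each $S\ni d$. It therefore meets $\mathcal C$ in at most $2^D\theta n$ points, all with real index.

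**Step 3: splitting.** Let $\rho=1/w$ outside $\mathcal C$ and $\rho=\beta/w$ on $\mathcal C$. Choose $\beta\in(0,1)$ so small that $\beta\sum_{\mathcal C}Z^2/w\le E$. Lemma 4.4, the equality $Z=T$ on the border, and $E>64\sigma^2N$ then give
$$\sum\rho\,(tZ)^2\le CE.$$

Since B3 does not apply, $w>w_f$ at no more than $2^D\cdot2\theta n$ points of any fiber $f$, all with real index. By Step 2, $\rho$ is below its maximum on at most $3\cdot2^D\theta n$ indices of any fiber, again all real. Their total leverage in $t_dV_d$ is at most $3\cdot2^D\theta\mu\le1/(8D)$.

Lemma 4.5 thus gives $tZ=\sum_dZ_d$, where the mode-$d$ fibers of $Z_d$ lie in $t_dV_d$. Let $Y_d$ be $Z_d$ with its exceptional mode-$d$ fibers set to zero. Then $Y_d=Z_d$ outside $\mathcal E$. On non-exceptional fibers $\rho_f=1/w_f$, so
$$|Y_d|^2:=\sum_{\text{mode-}d\ f}\frac{\|(Y_d)_f\|^2}{w_f}\le CE.\tag{15}$$
The entry of $(Y_d)_f$ at each real index has square at most $(\mu/n)\|(Y_d)_f\|^2$. By (S1),
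$$\|Y_d\|_\Omega^2\le(2\mu+1)|Y_d|^2\le C\mu E.\tag{16}$$

**Step 4: each component is nearly orthogonal to $\alpha$.** Write $(Y_d)_f=t_d\nu_f+y_f$ with $\nu_f\in\mathcal N_d$ and $y_f\in F_d$. Both summands have norm at most $\|(Y_d)_f\|$.

Rule F3 does not apply, so the trace of $\Sigma_d$ on $F_d$ is at most $4rE/k=4E/\Lambda$. By Cauchy–Schwarz and (15),
$$\Big|\sum_f\langle\alpha_f,y_f\rangle\Big|\le\sqrt{4E/\Lambda}\;|Y_d|\le\frac{CE}{\sqrt\Lambda}.$$

Real indices have leverage at most $\mu_0/n$ in $\mathcal N_d$. By (12),
$$\|(1-t_d)\nu_f\|^2\le\frac{2\mu_0^2}\mu\|\nu_f\|^2\le\frac14\|\nu_f\|^2,$$
and hence $\|\nu_f\|\le2\|t_d\nu_f\|\le2\|(Y_d)_f\|$.

Let $Y'$ be the tensor with mode-$d$ fibers $(1-t_d)\nu_f$. It is supported on $\mathcal R$ and on real indices of mode $d$. Its squared entries on $f$ are at most $4\mu_0\|(Y_d)_f\|^2/n$. So (S1) gives $\|Y'\|_\Omega^2\le8\mu_0|Y_d|^2$. Since $\langle\alpha_f,\nu_f\rangle=0$, equations (11), (13) and (15) yield
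$$\Big|\sum_f\langle\alpha_f,t_d\nu_f\rangle\Big|=|\langle\alpha1_{\mathcal R},Y'\rangle|\le\frac{CE}{\sqrt\Lambda}.$$

Thus $|\langle\alpha,Y_d\rangle|\le CE/\sqrt\Lambda$. By (11), (14) and (16), a bound of the same form holds for $|\langle\alpha1_{\mathcal E},Y_d\rangle|$. Subtracting and summing over $d$ gives
$$|\langle\alpha1_{\mathcal E^c},tZ\rangle|\le\frac{CE}{\sqrt\Lambda}.\tag{17}$$

**Step 5: conclusion.** Pointwise, $\alpha T=\bar w\alpha^2\ge0$. Since $t\ge0$ everywhere and $t=1$ outside $\mathcal R$,
$$E-e(\mathcal R)-e(\mathcal E)\le\langle\alpha1_{\mathcal E^c},tT\rangle .$$
As $\Omega_c\subseteq\mathcal E$, equation (6) gives $\|1_{\mathcal E^c}t(T-Z)\|_\Omega^2\le\sigma^2N<E/64$. By (11), replacing $T$ by $Z$ changes the right side by at most $E/8$. Equations (13), (14) and (17) now give
$$E\le\frac E8+\frac{CE}{\sqrt\Lambda}.$$
The constant $C$ does not depend on $\Lambda$. For large $\Lambda$ this contradicts $E>0$. ∎

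### A.7 Theorem 4.1 and Corollary 4.2

Work on the event of Lemma 4.3, which depends only on $\Omega$. By Propositions 3.1 and 4.7, the final state is balanced and has $E\le(\varepsilon^2+64\sigma^2)N$.

Take $\mathcal B$ from Lemma 4.4. Let $\mathcal G$ consist of the core positions outside $\mathcal B$ at which $a=1$ and $w=1$. Since B2 and B3 do not apply, the fraction of positions outside $\mathcal G$ is at most
$$\eta+2D\delta_0+2^{D+1}\theta\le\delta.$$
On $\mathcal G$ we have $Z^2/w=(X-\hat X)^2$, so Lemma 4.4 proves the theorem.

For the corollary, let $\Omega_c$ be the set where $O\ne X$, so that $\sigma=0$. At most $4C\varepsilon^2N=\delta N$ positions of $\mathcal G$ have error at least $1/2$. Rounding is correct at all other positions of $\mathcal G$. ∎
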